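\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bU}{\boldsymbol{U}}

\title{A short proof of the fiducial Bernstein--von Mises theorem for survival functions under censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fiducial inference, which goes back to Fisher, assigns a distribution to an unknown parameter without using a prior. \citet{CH} derived such a distribution for a survival function under right censoring, and justified it by a functional Bernstein--von Mises theorem. In this paper, we give a short and self-contained proof of their theorem. We show that, at every sample size, the centered and scaled logarithm of the fiducial survival curve is exactly a Brownian motion read at the successive times when it falls by prescribed amounts below its maximum. Chebyshev's inequality shows that these times are nearly deterministic, and the theorem follows from the continuity of the Brownian path. The argument uses no central limit theorem, tightness criterion, stochastic integral or functional delta method. It needs only three of the four original assumptions, and it extends to every curve selected between the two fiducial bounds.
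\end{abstract}

\smallskip
\noindent\textbf{Keywords:} Generalized fiducial inference, Right censored data, Bernstein--von Mises theorem, Drawdown, Skorokhod embedding.

\section{Introduction}

\citet{Fisher} proposed the fiducial argument as a way of making probability statements about a parameter when no prior is available. Its modern form, the generalized fiducial distribution (GFD) of \citet{Hannig09}, is obtained by solving a data generating equation for the parameter; see \citet{Hannig16} for a review. A GFD need not give exact confidence sets, so its use is commonly justified by a Bernstein--von Mises theorem.

\citet{CH} carried out this program for a nonparametric survival function under right censoring. Their main result, Theorem~3.2 in the numbering of the arXiv version, says that for almost every data sequence the centered and scaled GFD has the same Gaussian limit as the Kaplan--Meier estimator. Their proof has three stages. It establishes a concentration inequality for the fiducial curve, writes the error as a stochastic integral whose integrand involves that curve, and then checks the conditions of a martingale central limit theorem. The paper is discussed by \citet{TL}, and the approach has since been taken to interval censoring \citep{CHK} and to Cox models \citep{CHE}.

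Related limit theorems are known for other products of independent beta variables. They include the pointwise result of \citet{Fay} for the beta product confidence procedure, and functional results for the censored data Bayesian bootstrap \citep{Lo} and for posteriors under priors neutral to the right \citep{KL}. The argument of \citet{KL} can be adapted to the GFD, and it is the most direct earlier route that we know. It uses Lyapunov's theorem for the finite-dimensional distributions, a weak convergence criterion for processes with independent increments \citep[Section~V.4]{Pollard}, and Hadamard differentiability of the product integral. On the logarithmic scale the GFD is also a wild bootstrap of the Nelson--Aalen estimator, whose elementary treatment again goes through finite-dimensional convergence and tightness \citep{BDP,Bluhmki}.

In this paper, we avoid these limit theorems by constructing the fiducial curve and its limit from the same Brownian path. The jumps of the fiducial cumulative hazard are independent exponential variables. The height that a Brownian motion reaches before it first drops a given distance below its maximum is also exponential. Matching the two gives the exact representation
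\[
S^U(s)=\exp\bigl[-\hat\Lambda(s)-n^{-1/2}W\{\Gamma_n(s)\}\bigr],
\]
where $S^U$ is the upper fiducial bound, $\hat\Lambda$ is the Nelson--Aalen estimator, $W$ is a Brownian motion, and $\Gamma_n$ is a nondecreasing random clock. What remains is to compute the mean and variance of the clock and to expand the exponential.

The ingredients are classical. The exponential jumps are the logarithmic form of the beta product in \citet{Fay} and \citet{CH}. We derive them by the change of variables behind the representation of exponential order statistics in \citet{Renyi} and its version for progressive censoring \citep{BA}. The law of Brownian motion at a drawdown is due to \citet{Taylor} and \citet{Lehoczky}, see also \citet{Meilijson}, and the stopping time is the embedding of \citet{AY} for a centered exponential law. Proving an invariance principle by embedding is the idea of \citet{Skorokhod}; see \citet[Section~5.3]{MP}. Brownian couplings of a different kind, based on strong approximation theorems, have been used for Dirichlet posteriors without censoring \citep{RV}. Our contribution is to notice that the drawdown embedding fits the GFD exactly, and to draw a complete proof from this.

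We prove both the exponential representation and the drawdown law below. Apart from elementary probability, we take for granted only path continuity, scaling, the strong Markov property and Wald's identities for Brownian motion.

\section{Methodology}\label{s:method}

\subsection{Fiducial distribution for right censored data}

In this section the data $(y_j,\delta_j)$ $(j=1,\ldots,n)$ are fixed. Here $y_j\ge 0$ is a failure time if $\delta_j=1$ and a censoring time if $\delta_j=0$. As in the asymptotic theory of \citet{CH}, we suppose throughout that there are no ties. Let $s_1<\cdots<s_d$ be the failure times, and put
\[
\bar N(s)=\#\{i:s_i\le s\},\qquad \bar K(s)=\#\{j:y_j\ge s\},\qquad k_i=\bar K(s_i),\qquad
\hat\Lambda(s)=\sum_{s_i\le s}\frac1{k_i}.
\]

For $\bu\in(0,1)^n$, let $Q(\bu)$ be the set of distribution functions $F$ such that, for every $j$,
\begin{equation}\label{eq:Q}
\begin{cases}
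F(y_j-\epsilon)<u_j\le F(y_j)\ \text{ for all }\epsilon>0, & \text{if }\delta_j=1,\\
F(y_j)<u_j, & \text{if }\delta_j=0.
\end{cases}
\end{equation}
Let $\bU^*$ have independent $U(0,1)$ coordinates. The fiducial probability $\pr^*$ is obtained by conditioning on $Q(\bU^*)\neq\emptyset$. The lower fiducial bound is $F^L(s)=\inf\{F(s):F\in Q(\bU^*)\}$, and the upper bound $F^U$ is the right-continuous version of the corresponding supremum. The bounds for the survival function are $S^U=1-F^L$ and $S^L=1-F^U$.

\subsection{Fiducial distribution on the exponential scale}\label{s:exp}

Before conditioning, the variables $A_j=-\log(1-U_j^*)$ are independent standard exponential. Let $H_i$ be the $A_j$ that belongs to the failure at $s_i$, let $H_0=0$, and define
\[
J_i=H_i-H_{i-1}\quad(i=1,\ldots,d),\qquad R_j=A_j-H_{\bar N(y_j)}\quad(\delta_j=0).
\]

The set $Q(\bU^*)$ is nonempty exactly when all the $J_i$ and $R_j$ are positive. Indeed, if $F\in Q(\bU^*)$ and $s_i<y_j$, then $1-e^{-H_i}\le F(s_i)<U_j^*$, so $A_j>H_i$; also $A_j>H_0$. Conversely, if all the $J_i$ and $R_j$ are positive, the step function $1-\exp\{-H_{\bar N(s)}\}$ satisfies \eqref{eq:Q}. It becomes a member of $Q(\bU^*)$ when it is reset to $1$ on $[b,\infty)$, for any $b>\max_jy_j$. Every member lies above this step function, which is therefore $F^L$.

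The map from $(A_j)$ to $(J_i,R_j)$ is a linear bijection, and it has constant Jacobian. The variable $J_i$ is a summand of $A_j$ for exactly the $k_i$ subjects with $y_j\ge s_i$, so
\[
\exp\Bigl(-\sum_{j=1}^nA_j\Bigr)=\prod_{i=1}^de^{-k_iJ_i}\prod_{j:\delta_j=0}e^{-R_j}.
\]
Conditioning restricts this density to the positive orthant. Hence under $\pr^*$ the $J_i$ and $R_j$ are independent and exponential, with rates $k_i$ and $1$ respectively. In particular,
\begin{equation}\label{eq:exp}
S^U(s)=\exp\Bigl(-\sum_{s_i\le s}\frac{\xi_i}{k_i}\Bigr),
\end{equation}
where the $\xi_i=k_iJ_i$ are independent standard exponential variables.

\subsection{Fiducial curves from a Brownian path}\label{s:bm}

Let $W$ be a standard Brownian motion. For a finite stopping time $\sigma$ and a constant $a>0$, the strong Markov property and scaling say that $v\mapsto\{W(\sigma+a^2v)-W(\sigma)\}/a$ is a standard Brownian motion independent of the past up to $\sigma$. Wald's identities say that $E\{W(\sigma)\}=0$ and $E\{W(\sigma)^2\}=E(\sigma)$ whenever $E(\sigma)<\infty$. See \citet[Chapters~1 and~2]{MP}. The following classical fact is derived from these properties in the Appendix.

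\begin{lemma}\label{l:drawdown}
Let $\tau=\inf\{v\ge0:\max_{w\le v}W(w)-W(v)=1\}$. Then $1+W(\tau)$ is standard exponential, $E(\tau)=1$, and $\var(\tau)<\infty$.
\end{lemma}

Set $a_i=n^{1/2}/k_i$ and $T_0=0$. For $i=1,\ldots,d$ in turn, wait for a drawdown of size $a_i$:
\[
T_i=\inf\Bigl\{v\ge T_{i-1}:\max_{T_{i-1}\le w\le v}W(w)-W(v)=a_i\Bigr\}.
\]
Restarting $W$ at $T_{i-1}$ and rescaling by $a_i$ gives
\[
W(T_i)-W(T_{i-1})=a_i(\xi_i-1),\qquad T_i-T_{i-1}=a_i^2\tau_i,
\]
where the pairs $(\xi_i,\tau_i)$ are independent copies of $(1+W(\tau),\tau)$. By Lemma~\ref{l:drawdown}, these $\xi_i$ may be used in \eqref{eq:exp}. Summing the increments, we obtain a version of the upper fiducial bound,
\begin{equation}\label{eq:key}
S^U(s)=\exp\bigl[-\hat\Lambda(s)-n^{-1/2}W\{\Gamma_n(s)\}\bigr],\qquad
\Gamma_n(s)=T_{\bar N(s)}=\sum_{s_i\le s}\frac{n\tau_i}{k_i^2}.
\end{equation}
As a process in $s$, this version has exactly the fiducial law. The same $W$ serves for every data set and every $n$.

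\section{Theoretical results}\label{s:theory}

We now let the data be random and let $n\to\infty$. Write $F_0$ for the true distribution function of the failure times. We use the first three assumptions of \citet{CH}.

\begin{assumption}\label{a:1}
With probability one, $\bar K/n$ converges uniformly on $[0,\infty)$ to a function $\pi$.
\end{assumption}

\begin{assumption}\label{a:2}
The distribution $F_0$ has a density.
\end{assumption}

Let $\lambda$ be the hazard rate of $F_0$, and put
\[
\Lambda(s)=\int_0^s\lambda(x)\,dx=-\log\{1-F_0(s)\},\qquad \gamma(s)=\int_0^s\frac{d\Lambda(x)}{\pi(x)}.
\]

\begin{assumption}\label{a:3}
If $\pi(s)>0$ and $f_n\to f$ uniformly, then $\int_0^sf_n\,d\hat\Lambda\to\int_0^sf\,d\Lambda$ almost surely.
\end{assumption}

We need Assumption~\ref{a:3} only for the two constant sequences $f_n=1$ and $f_n=1/\pi$. Following \citet{CH}, we center the GFD at
\[
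\hat F=1-\hat S,\qquad \hat S(s)=\prod_{s_i\le s}\Bigl(1-\frac1{1+k_i}\Bigr).
\]
Convergence in distribution almost surely means that, for almost every data sequence, the fiducial laws converge weakly on the Skorokhod space $D[0,t]$. We write $\|\cdot\|$ for the supremum norm on $[0,t]$.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:1}--\ref{a:3} hold and that $\pi(t)>0$. For almost every data sequence, the version of $F^L=1-S^U$ given by \eqref{eq:key} satisfies
\begin{equation}\label{eq:coupling}
\bigl\|n^{1/2}(F^L-\hat F)-(1-F_0)W(\gamma)\bigr\|\to0\quad\text{in probability}.
\end{equation}
Consequently, $n^{1/2}\{F^L(\cdot)-\hat F(\cdot)\}\to\{1-F_0(\cdot)\}W\{\gamma(\cdot)\}$ in distribution on $D[0,t]$ almost surely.
\end{theorem}

\begin{remark}
The second assertion is the conclusion of Theorem~3.2 of \citet{CH}. That theorem has a fourth assumption, strong uniform consistency of the Kaplan--Meier estimator, which we do not use.
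\end{remark}

In practice one works with $S^L$ as well as $S^U$, or with a representative between them such as the log-linear interpolation of \citet{CH}. The next corollary shows that this choice does not affect the limit.

\begin{corollary}\label{c:selection}
Under the assumptions of Theorem~\ref{t:main}, let $F^*$ be any random element of $D[0,t]$ with $F^L\le F^*\le F^U$. Then $n^{1/2}(F^*-\hat F)\to(1-F_0)W(\gamma)$ in distribution on $D[0,t]$ almost surely.
\end{corollary}

\section{Discussion}

We have proved the fiducial Bernstein--von Mises theorem from the finite sample identity \eqref{eq:key}. Two features keep the proof short. First, on the logarithmic scale the coefficients are fixed by the data, so no preliminary concentration bound for the fiducial curve is needed. Second, the embedding moves the dependence on $n$ from an oscillating process to a monotone clock. For monotone functions with a continuous limit, pointwise convergence is already uniform, and this takes the place of tightness. Normality does not have to be proved, because the Brownian motion is there from the start.

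Two questions are left open by this argument:
\begin{enumerate}
\item Identity \eqref{eq:key} holds on the whole time axis, but our estimates use $\pi(t)>0$. It would be useful to find sharp conditions under which \eqref{eq:coupling} extends to the largest observation.
\item Under interval censoring, \citet{CHK} conjecture a Bernstein--von Mises theorem whenever the nonparametric maximum likelihood estimator converges at rate $n^{1/2}$. The factorization in Section~\ref{s:exp} is not available there in general, and we do not know whether another embedding can replace ours.
\end{enumerate}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Proofs}

\begin{proof}[Proof of Lemma~\ref{l:drawdown}]
Let $M(v)=\max_{w\le v}W(w)$. An increment $W(m)-W(m-1)\le-1$ forces $\tau\le m$. Hence $\pr(\tau>m)\le\pr\{W(1)>-1\}^m$ for integers $m\ge1$, and $\tau$ has finite moments of all orders. By Wald's first identity, $M(\tau)=1+W(\tau)$ has mean one.

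The rest is the usual lack of memory argument. For $x\ge0$, the event $\{M(\tau)\ge x\}$ says that the first hitting time $\rho$ of $x$ satisfies $\rho\le\tau$, and it is determined by the path up to $\rho$. Since $M(\rho)=W(\rho)=x$, on this event $M(\tau)-x$ is the maximum of the restarted motion $W(\rho+\cdot)-x$ up to its own first drawdown of size one. By the strong Markov property,
\[
\pr\{M(\tau)\ge x+z\}=\pr\{M(\tau)\ge x\}\,\pr\{M(\tau)\ge z\}\qquad(x,z\ge0).
\]
So $M(\tau)$ is exponential with mean one. Wald's second identity gives $E(\tau)=\var\{M(\tau)\}=1$.
\end{proof}

The proof of the theorem uses P\'olya's familiar grid bound. If $g$ and $h$ are nondecreasing and $0=t_0\le\cdots\le t_m=t$, then comparison with the neighboring grid points gives
\begin{equation}\label{eq:grid}
\|h-g\|\le\max_l|h(t_l)-g(t_l)|+\max_l\{g(t_l)-g(t_{l-1})\}.
\end{equation}
Let $G=\{qt:q\in[0,1]\text{ rational}\}$. By \eqref{eq:grid}, nondecreasing functions that converge at each point of $G$ to a continuous limit converge uniformly on $[0,t]$. The same holds for random functions, with both convergences in probability.

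\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Step 1: fixing the data.} The function $\pi$ is nonincreasing, so $\pi\ge\pi(t)>0$ on $[0,t]$. By Assumptions~\ref{a:1} and~\ref{a:3}, almost every data sequence satisfies
\begin{equation}\label{eq:data}
\|n/\bar K-1/\pi\|\to0,\qquad \hat\Lambda(s)\to\Lambda(s),\qquad \int_0^s\frac{d\hat\Lambda}{\pi}\to\gamma(s)\qquad\text{for all }s\in G.
\end{equation}
Fix such a sequence, so that only $W$ is random. Put $c=2/\pi(t)$ and take $n$ so large that $\bar K(t)\ge n/c$. There are at most $n$ failures, so
\begin{equation}\label{eq:power}
\sum_{s_i\le t}k_i^{-p}\le c^pn^{1-p}\qquad(p=1,2,4).
\end{equation}
In particular $\Lambda(t)\le c$. Thus $\Lambda$ and $\gamma$ are finite and continuous on $[0,t]$, and $\|\hat\Lambda-\Lambda\|\to0$ by \eqref{eq:grid}.

\emph{Step 2: the clock converges.} For $s\in G$, Lemma~\ref{l:drawdown}, \eqref{eq:data} and \eqref{eq:power} give
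\[
E\{\Gamma_n(s)\}=\int_0^s\frac n{\bar K}\,d\hat\Lambda\to\gamma(s),\qquad
\var\{\Gamma_n(s)\}=\var(\tau)\sum_{s_i\le s}\frac{n^2}{k_i^4}\le\frac{c^4\var(\tau)}n.
\]
By Chebyshev's inequality and \eqref{eq:grid}, $\|\Gamma_n-\gamma\|\to0$ in probability. The path of $W$ is uniformly continuous on $[0,\gamma(t)+1]$, and therefore
\begin{equation}\label{eq:W}
\|W(\Gamma_n)-W(\gamma)\|\to0\quad\text{in probability}.
\end{equation}

\emph{Step 3: expanding the exponential.} We have $-\log\hat S(s)=\sum_{s_i\le s}\log(1+1/k_i)$ and $0\le x-\log(1+x)\le x^2/2$ for $x\ge0$. Hence $\|\hat S-e^{-\hat\Lambda}\|\le c^2/(2n)$ by \eqref{eq:power}. Taylor's formula gives $|e^{-x}-e^{-z}-e^{-x}(z-x)|\le(z-x)^2/2$ for $x,z\ge0$. Take $x=\hat\Lambda(s)$ and $z=-\log S^U(s)$, for which $z-x=n^{-1/2}W\{\Gamma_n(s)\}$ by \eqref{eq:key}. Since $F^L-\hat F=\hat S-S^U$, we obtain
\[
\bigl\|n^{1/2}(F^L-\hat F)-e^{-\hat\Lambda}W(\Gamma_n)\bigr\|\le\frac{c^2+\|W(\Gamma_n)\|^2}{2n^{1/2}}.
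\]
The right-hand side tends to zero in probability by \eqref{eq:W}. Moreover $e^{-\hat\Lambda}\to e^{-\Lambda}=1-F_0$ uniformly, so another use of \eqref{eq:W} proves \eqref{eq:coupling}.

The Skorokhod distance is at most the uniform distance. Thus \eqref{eq:coupling} gives convergence in probability in $D[0,t]$, and hence convergence in distribution. Since \eqref{eq:key} has the fiducial law for each $n$, the fiducial laws converge for every data sequence satisfying \eqref{eq:data}, that is, almost surely.
\end{proof}

\section*{Results for other fiducial selections}

\begin{proof}[Proof of Corollary~\ref{c:selection}]
We work under $\pr^*$ with the notation of Section~\ref{s:exp}, and take $n$ so large that $\bar K(t)\ge2$. Let $m=\bar N(t)$ and $J'=\min\{A_j:y_j>t\}-H_m$. If $m<d$, then $J'$ is the minimum of $J_{m+1}$ and the $R_j$ with $t<y_j<s_{m+1}$. If $m=d$, it is the minimum of the $R_j$ with $y_j>t$. In both cases $J'$ is exponential with rate $\#\{j:y_j>t\}\ge\bar K(t)-1$. The rates of $J_1,\ldots,J_m$ are at least $\bar K(t)$.

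By \eqref{eq:Q}, $S^L(s)\ge e^{-A_j}$ whenever $s<y_j$. Let $s\le t$ and $i=\bar N(s)$, so that $S^U(s)=e^{-H_i}$. Then $S^U(s)-S^L(s)$ is at most $J_{i+1}$ if $i<m$, and at most $J'$ if $i=m$. A union bound gives, for every $\epsilon>0$,
\[
\pr^*\bigl(n^{1/2}\|S^U-S^L\|>\epsilon\bigr)\le(n+1)\exp\bigl[-\epsilon n^{-1/2}\{\bar K(t)-1\}\bigr].
\]
This tends to zero along every data sequence satisfying \eqref{eq:data}. Since $\|F^*-F^L\|\le\|S^U-S^L\|$, the result follows from Theorem~\ref{t:main} and Slutsky's lemma.
\end{proof}

\end{document}
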